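# How Many Membership Records Can an Efficient Certifier Leave Unread?

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison of top-$K$ models can be settled before any candidate-membership record is read, because shared uncertainty cancels. We determine how much of this saving an efficient certifier can guarantee when many evaluation queries share $N$ unknown memberships. At zero tolerance, enumeration leaves $s$ records unread in time $2^s$, up to polynomial factors. Under the Strong Exponential Time Hypothesis, the base two is optimal for $s=\omega(\log N)$. This holds for randomized certifiers, a uniformly random true state, and two models that differ only by disjoint adjacent swaps. For mean bounded gain at tolerance $\epsilon$, we give a deterministic certificate that leaves $\lambda+\epsilon K\sqrt\lambda+\epsilon^2K\lambda$ records of a settled comparison unread in time $2^{O(\lambda)}$, again up to polynomial factors. Under Gap-ETH, all three terms are optimal up to constants for deterministic certifiers at worst-case states. This lower bound uses $O(\log N)$ models, $\epsilon$ below an absolute constant, and $\lambda=\omega(\log(N+K))$. For two models and a small fixed tolerance, the same bounds place the polynomial-time transition from zero to linearly many records at depth $K\asymp N/\log N$.

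## 1 Introduction

A ranking model can be known to win before anyone knows which candidates it ranked. Anonymous (2026) makes this precise for top-$K$ evaluation over a pool whose membership is revealed one record at a time. That paper exhibits comparisons that need no new records, although recovering the selected lists needs linearly many. It also gives polynomial-time regret bounds, Joint and Cutoff, which let an evaluator stop early. When such a bound misses a cancellation, the evaluator pays for records that the comparison never needed. On the three-query example in that paper, a better aggregation rule removes the whole penalty.

We ask how far better rules can go: *when a comparison needs no records, how many can a time-bounded certifier guarantee to leave unread?* The known NP-hardness of exact regret does not answer this. A certifier chooses what to read, and a few answers might destroy a hard instance. A lower bound on records must keep the instance hard on every set that the certifier could leave for last.

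We prove three results. First, at zero tolerance, each additional unread record doubles the required computation under SETH. Under ETH alone, polynomial time cannot guarantee to save $\omega(\log N)$ of $N$ records. Second, for mean bounded gain at positive tolerance, a new certificate saves

$$\Psi(\lambda,\epsilon,K)=\lambda+\epsilon K\sqrt\lambda+\epsilon^2K\lambda \tag{1}$$

records with running-time exponent $O(\lambda)$. Third, under Gap-ETH, no deterministic certifier improves Eq. (1) by more than a constant factor in the worst case, for small tolerances and logarithmically many models. Table 1 lists the conditions.

**Table 1:** Records saved on comparisons that need none, for $\lambda=\omega(\log(N+K))$ and savings at most $N$. Running times omit polynomial factors. The algorithms are unconditional.

| Regime | Time | Records saved | Conditions of the lower bound |
|---|---|---|---|
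| Zero tolerance | $2^{\lambda}$ | $(1+o(1))\lambda$ | SETH; two models; $K=N/2+1$; random state |
| Mean gain, $\epsilon\le\epsilon_0$ | $2^{\Theta(\lambda)}$ | $\Theta(\Psi)$ | Gap-ETH; $O(\log N)$ models; deterministic, worst state |
| Recall, $\epsilon\le\epsilon_0$, $K\ge\lambda$ | $2^{\Theta(\lambda)}$ | $\Theta(\lambda)$ | As in the preceding row |

## 2 The Certification Problem

We use the model of Anonymous (2026) with a common cutoff $K$. A state $z\in\{0,1\}^\Omega$ marks the members of a catalog $\Omega$. Write $z(P)=\sum_{i\in P}z_i$. Each evaluation query $u$ has an eligible set, utilities $y_{ui}\in[0,1]$, and a weight $w_u>0$, with $\sum_uw_u=1$. Model $a$ orders the eligible set and selects its first $K$ members, denoted $S_{ua}(z)$. Its *mean bounded gain* is

$$Q_a(z)=\frac1K\sum_u w_u\sum_{i\in S_{ua}(z)}y_{ui}. \tag{2}$$

*Recall* instead scores query $u$ by $|S_{ua}(z)\cap T_u|/|T_u|$ for a fixed relevant set $T_u$. The metric is Eq. (2) unless stated otherwise.

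Evidence $\mathcal E$ consists of known memberships and exact counts in groups that partition $\Omega$. We assume that compatible states exist and that each has at least $K$ eligible members per query. The regret of $a$ is

$$R(a\mid\mathcal E)=\max_{z\text{ compatible with }\mathcal E}\ \max_b\,\bigl[Q_b(z)-Q_a(z)\bigr].$$

An instance $I$ lists all these data and a tolerance $\epsilon$, using rational numbers, and has encoding length $|I|$. Initially, $N$ memberships are unknown. An *anchor* is an identity known to be a member.

**Certifiers and savings.** A certifier reads membership records adaptively and then returns a model or abstains. The answer $a$ is *valid* if $R(a\mid\mathcal E)\le\epsilon$ for the final evidence. A deterministic certifier is *sound* if it never returns an invalid answer. A randomized one is sound if it does so with probability at most $1/3$ on each instance and state. A run *saves $s$ records* if it returns a valid answer after at most $N-s$ reads.

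An instance is *settled* if some model has zero regret under the initial evidence. Its optimal offline and online record costs are both zero, so any reading is caused by limited computation. Certifiers are not told whether an instance is settled. The source paper's acquisition policy, stopped by Joint or Cutoff in exact arithmetic, is a sound deterministic polynomial-time certifier.

**Hypotheses.** We state all hypotheses for bounded-error algorithms on formulas with $m$ variables. ETH says that 3-SAT has no $2^{\beta m}$-time algorithm for some $\beta>0$. SETH says that no $\beta<1$ gives $2^{\beta m}$-time algorithms for $k$-SAT for all $k$ (Impagliazzo & Paturi, 2001). Gap-ETH says that, for some $\beta,\delta'>0$, time $2^{\beta m}$ cannot distinguish satisfiable 3-CNFs with $O(m)$ clauses from those in which every assignment violates a $\delta'$ fraction (Dinur, 2016; Manurangsi & Raghavendra, 2017). Lower bounds concern guarantees for all sufficiently large parameter values. Logarithms are binary.

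## 3 Why a Settled Comparison Can Require Almost Every Record

With $s$ records unread, enumeration computes exact regret in time $2^s|I|^{O(1)}$. This time therefore suffices to save $s$ records on every settled instance. Under SETH, nothing substantially better is possible even for the most local reranking.

A *swap instance* has two models whose orders differ, in each query, by disjoint adjacent swaps. It has binary utilities, equal query weights and one total count. Exactly $N/2$ of its $N$ unknown identities are members, and $K=N/2+1$.

**Theorem 1 (Each unread record doubles the work).** *Let $N=N(s)$ be even and computable in time $s^{O(1)}$, with $s\le N\le2^{o(s)}$. Suppose that a sound, possibly randomized, zero-tolerance certifier runs in time $2^{\beta s}|I|^{O(1)}$. Suppose that, on every settled swap instance with $N$ unknown memberships, it saves $s$ records with probability at least $2/3$ when the true state is uniformly random. Then, for every fixed $k$, $k$-SAT has a bounded-error algorithm with time $2^{(\beta+o(1))m}$.*

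*Consequently, ETH bounds $\beta$ below by a positive constant, and SETH implies $\beta\ge1$. The same holds for Recall if unequal query weights are allowed.*

**Adjacent swaps compute parities.** Rank a set $P$ of unknown identities ahead of a row of anchors. The cutoff then falls at anchor $K-z(P)$. Swapping alternate pairs of anchors detects the parity of $z(P)$. Averaging queries gives any short signed sum of parities, up to scale.

**The state selects its own decoder.** A few parities of $z$ choose a random linear map, which sends $z$ to a truth assignment. We make the contrast favor $a$ exactly when that assignment violates a given formula. An unsatisfiable formula gives a settled instance. For a satisfiable formula, any roughly balanced set of $m+o(m)$ unread records can still decode to a solution. Returning $a$ early therefore refutes the formula. Appendix A gives the proof.

Every swapped pair here consists of two anchors. Thus no nontrivial boundary block contains an unknown bit, and the source paper's closed form solves each query separately. All the difficulty comes from sharing one state across queries. The reduction has polynomial size, so $\mathsf{NP}\not\subseteq\mathsf{BPP}$ already prevents polynomial time from saving $N^\gamma$ records, for any fixed $\gamma>0$.

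## 4 Certificates from Sampled Cutoffs

A positive tolerance changes the picture when $K$ is large, because exchanging one member moves Eq. (2) by at most $1/K$.

**Theorem 2 (Additive regret certificate).** *Let $0<\epsilon\le1$, and suppose that $s\ge1$ memberships are unknown. For mean bounded gain with any orders, queries and count groups, a deterministic algorithm computes bounds*

$$R(a\mid\mathcal E)\le\overline R(a)\le R(a\mid\mathcal E)+\epsilon$$

*for all models in time*

$$2^{O\left(\min\left\{s,\ s\min\{s,K\}/(\epsilon K)^2\right\}\right)}\,|I|^{O(1)}. \tag{3}$$

*Hence, for $\lambda\ge1$, a sound deterministic certifier with time $2^{O(\lambda)}|I|^{O(1)}$ saves $\min\{N,\lfloor\Psi(\lambda,\epsilon,K)\rfloor\}$ records at every state of every settled instance.*

The exponent does not depend on the number of queries or on block structure. The certifier may read the other records in any order.

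**Cutoffs make the contrast linear.** If the position of every $K$-th member were known, the contrast would be linear in $z$. For guessed positions, we subtract a penalty for the error in each prefix count and solve a linear program. The penalty prevents a wrong guess from substantially overstating the contrast.

**A sample supplies the guesses.** The memberships of a small sample locate the cutoffs accurately on average over queries. We enumerate a polynomial family of samples and all assignments to each. No sampled record is actually read. Appendix B gives the details.

## 5 Matching Limits at Positive Tolerance

**Theorem 3 (Optimality of the three-term saving).** *Assume Gap-ETH. There are constants $C,\epsilon_0,\kappa,\zeta>0$ with the following property. Let $N$, $K$ and $\epsilon\in[0,\epsilon_0]$ be functions of an integer $\lambda$, computable in time $\lambda^{O(1)}$, such that*

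$$s:=\lceil C\,\Psi(\lambda,\epsilon,K)\rceil\le N,\qquad N+K=2^{o(\lambda)}.$$

*No sound deterministic certifier with time $2^{\kappa\lambda}|I|^{O(1)}$ saves $s$ records at every state of every settled instance with these parameters.*

*This holds for instances with one total count, $O(\lambda)$ equally weighted queries and $O(\log N)$ models. Two models suffice when $N\le(1+\zeta)s$.*

**Each challenger hashes the catalog differently.** We reduce from Independent Set on a bounded-degree graph with $\lambda$ vertices. One model has a constant score. Each challenger maps identities randomly to the graph and beats that score only if a large independent set exists. Conversely, if such a set exists, every set of $s$ unread identities can encode it for some challenger.

**One record serves many vertices.** A bundle of $r$ vertices shares $\ell$ members. These members can shift all $r$ vertex counts in prescribed directions by about $\ell/\sqrt r$. The shift must exceed both $\epsilon K$ and the sampling noise $\sqrt\ell$, while $\ell\le K$. Taking $r$ of order $\min\{\lambda,K,\epsilon^{-2}\}$ gives Eq. (1). Appendix C proves the theorem.

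**A depth threshold for two models.** Fix $\epsilon\in(0,\epsilon_0]$, so that $\Psi=\Theta(K\lambda)$. If $K=\Omega(N/\log N)$, Theorem 2 certifies every settled instance in polynomial time without reading anything. Now take $N=\lfloor(1+\zeta)s\rfloor$ in Theorem 3. Then $K=\Theta(N/\lambda)$, where $\lambda/\log N$ may diverge arbitrarily slowly. Under Gap-ETH, a sound deterministic polynomial-time certifier needs $\Omega(N)$ records at some state of a settled two-model instance.

**Depth does not help Recall.** Theorem 2 relies on the normalization by $K$. Without it, enumeration is again optimal up to a constant in the exponent.

**Proposition 4 (Recall at fixed tolerance).** *If $K\ge\lambda$, Theorem 3 holds for Recall with $s=\lceil C\lambda\rceil$ and one relevant item per query.*

## 6 Related Work

Anonymous (2026) introduces the membership model. It proves NP-hardness of the exact multi-query contrast and linear record penalties for the particular bound Joint. Our lower bounds apply to all certifiers of the stated types. Boutilier et al. (2014) study robust winners and availability queries in voting. Karlaš et al. (2020) certify nearest-neighbor predictions over incomplete data. Kuboyama (2026) and Sui & Tang (2026) study evidence budgets for model choice in settings with explicit exact stopping tests.

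The closest hardness result is due to Blanc et al. (2023, Lemma 4.3). For general circuits, it is NP-hard to distinguish constant functions from functions that need $\Omega(n)$-bit certificates on every input. That paper also uses the zero-error bit-fixing dispersers of Gabizon & Shaltiel (2012). Composing a formula with a disperser is the starting point of Theorem 1, and taking a seed from the source itself goes back to Gabizon et al. (2006). Here the composition must respect an exact count and be a short average of top-$K$ scores. For this restricted class and online certifiers, we obtain a gap of zero versus $N-N^\gamma$, and then the exact exponent under SETH.

Theorem 2 follows the exhaustive-sampling method of Arora et al. (1999). Yaroslavtsev (2014) obtains exponent $O(1/\epsilon^2)$ for dense Boolean constraint problems. Fotakis et al. (2016) obtain exponent $O(n\log n/(\epsilon^3\Delta))$ for Max-Cut of average degree $\Delta$, with a nearly matching lower bound at constant accuracy. Their instance blow-up is related to our use of many members per vertex. Encoding $r$ signs through their $1/\sqrt r$ correlation with a majority is the device used by Jayram et al. (2008). Our contribution is the matching dependence on time, depth and tolerance for top-$K$ certificates, with hardness that survives adaptive reading.

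## 7 Discussion and Conclusion

Under the stated hypotheses, a comparison that needs no evidence can cost an efficient certifier almost all of it. Enumeration is optimal at zero tolerance. For mean bounded gain, Eq. (1) gives the additional benefit of tolerance and depth.

The hard instances are constructed, so they do not contradict the savings observed on real scores. Theorem 1 has an inverse-polynomial winning margin. Theorem 3 concerns deterministic worst-case cost, and its near-total bound uses logarithmically many models. For two models at fixed tolerance, we prove only a linear lower bound and leave the exact saving open. The constants in Theorem 2 are too large for direct practical use.

## A Zero-Tolerance Proofs

Auxiliary notation is local to each appendix. In both reductions, $U$ is the set of $N$ unknown identities and every identity is eligible. Here we identify a state with its restriction to $U$ and write $\chi_P(z)=(-1)^{z(P)}$.

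### A.1 Parities from adjacent swaps

**Lemma 5.** *For sets $P_1,\dots,P_J\subseteq U$ and signs $\sigma_1,\dots,\sigma_J$, there is a swap instance with $2J$ queries and*

$$Q_a(z)-Q_b(z)=\frac1{2JK}\sum_{j=1}^J\sigma_j\chi_{P_j}(z).$$

*Proof.* Add anchors $\alpha_1,\dots,\alpha_{K+1}$. Given $P\subseteq U$, $e\in\{0,1\}$ and a sign $\sigma$, build one query as follows. Model $a$ ranks $P$, then the anchors in order, then the rest. Model $b$ swaps $\alpha_j$ and $\alpha_{j+1}$ for every $j\in\{1,\dots,K\}$ with $j\equiv K-e\pmod2$. Give utility one to the first anchor of each swapped pair if $\sigma=1$, and to the second if $\sigma=-1$. All other utilities are zero.

Since $z(P)\le K-1$, the last identity selected by $a$ is $\alpha_{K-z(P)}$. The selections differ exactly when $z(P)\equiv e\pmod 2$. In that case, $b$ replaces this anchor by the next one. The query's contrast is therefore $\sigma\mathbf 1\{z(P)\equiv e\}/K$. The two queries with parameters $(P,0,\sigma)$ and $(P,1,-\sigma)$ contribute $\sigma\chi_P(z)/K$ together. ∎

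For Recall, let $T_u$ be the anchors of utility one and take $w_u$ proportional to $|T_u|$. This multiplies the contrast by a positive constant.

### A.2 A decoder that survives reading

Put $\ell=2\lceil\log N\rceil$. Assign distinct elements $\xi_i\in\mathbb F_{2^{\ell/2}}$ to the identities of $U$. Let $\Lambda\in\mathbb F_2^{\ell\times N}$ have columns $(\xi_i,\xi_i^3)$, as in a BCH parity-check matrix. Distinct pairs of columns have distinct sums. Indeed, for $\xi\ne\xi'$,

$$\xi^3+\xi'^3=(\xi+\xi')^3+\xi\xi'(\xi+\xi'),$$

so the column sum determines $\xi+\xi'$ and $\xi\xi'$, and hence the pair.

For each $t\in\mathbb F_2^\ell$, draw an independent uniform matrix $A_t\in\mathbb F_2^{m\times N}$. Define the decoder

$$x(z)=A_{\Lambda z}\,z.$$

Let $s_0=\lceil2\sqrt{s\log N}\rceil+1$, so that $\binom{s_0}2\ge2s\log N$. Given $m$, choose the least $s$ such that

$$\binom{s-s_0}{c-2}\ge2^{m+\ell+1}\quad\text{for all integers }c\text{ with }|c-s/2|\le s^{2/3}. \tag{4}$$

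Since $\log N=o(s)$, both $s_0$ and $\ell$ are $o(s)$. The left side of Eq. (4) is then $2^{s-o(s)}$, so $s=m+o(m)$.

Call $D\subseteq U$ *balanced* for a state $z^*$ if $|D|=s$ and $|z^*(D)-s/2|\le s^{2/3}$.

**Lemma 6.** *Fix a state $z^*$ and a vector $x^*\in\mathbb F_2^m$. With probability at least $1-N^{-s}$ over the matrices, the following holds for every balanced $D$: some state $z$ agrees with $z^*$ outside $D$ and has $x(z)=x^*$.*

*Proof.* Fix a balanced $D$, put $c=z^*(D)$, and split $D$ into $D_0$ and $D_1$ with $|D_0|=s_0$. By Eq. (4) and pigeonhole, at least $2^{m+1}$ subsets of $D_1$ of size $c-2$ have the same image under $\Lambda$.

Add any pair from $D_0$ to these subsets, and keep $z^*$ outside $D$. This gives at least $2^{m+1}$ states with the correct count and a common value $t=\Lambda z$. Call this family $Z_t$. Different pairs give different values of $t$, and the families do not depend on the random matrices.

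Distinct nonzero binary vectors are pairwise linearly independent. Hence the vectors $A_tz$, for $z\in Z_t$, are uniform and pairwise independent. The number equal to $x^*$ has mean at least two and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$.

These events are independent across the $\binom{s_0}2$ values of $t$. Thus $D$ fails with probability at most $N^{-2s}$. There are at most $N^s$ choices of $D$. ∎

### A.3 Proof of Theorem 1

Take a $k$-CNF on $m$ variables. Remove duplicate clauses, and repeat literals so that every clause has exactly $k$. The number of clauses violated by $x(z)$ is

$$V(z)=\sum_{t\in\mathbb F_2^\ell}\ \sum_{\text{clauses }\varphi}\mathbf 1\{\Lambda z=t,\ A_tz\text{ violates }\varphi\}.$$

Each indicator is a product of $\ell+k$ factors of the form $(1\pm\chi_P(z))/2$. Products of parities are parities, and $\chi_\varnothing=1$. Therefore $2^{\ell+k}(V(z)-1/2)$ is an explicit sum of $O(2^{2\ell+k}(2m)^k)$ signed parities.

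Lemma 5 now gives a swap instance whose contrast $Q_a-Q_b$ is a positive multiple of $V(z)-1/2$. For fixed $k$, its size and construction time are $N^{O(1)}=2^{o(m)}$.

Draw a uniform state $z^*$ independently of the matrices, and simulate the certifier on it. Declare the formula unsatisfiable exactly when the certifier returns $a$ after at most $N-s$ reads.

*Unsatisfiable formulas.* Here $V\ge1$ everywhere, so $a$ wins strictly in every state. The instance is settled, and $a$ is the only valid answer. We declare unsatisfiability with probability at least $2/3$.

*Satisfiable formulas.* Fix a solution $x^*$. Truncate or extend the run so that exactly $N-s$ distinct records are read, and let $D$ be the rest. Conditional on the matrices and the certifier's coins, each answer is a draw without replacement, whichever identity is requested. Thus $z^*(D)$ is hypergeometric, with mean $s/2$ and variance at most $s/4$. It follows that $D$ is balanced with probability $1-o(1)$.

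By Lemma 6, with probability $1-o(1)$ some state compatible with these answers has $V=0$. Model $b$ wins strictly there, so an early answer $a$ is invalid. By soundness, we declare unsatisfiability with probability at most $1/3+o(1)$.

Constantly many repetitions give bounded error. The total time is $2^{\beta s+o(m)}=2^{(\beta+o(1))m}$. ∎

## B Sampled-Cutoff Proofs

Fix models $a,b$ and put $\nu=\min\{s,K\}$. We approximate the maximum $F^*$ of $F(z)=K(Q_b(z)-Q_a(z))$ over compatible states.

### B.1 A linear program for each cutoff vector

Index the ranked lists by $j=(u,e)$, where $e\in\{a,b\}$. Set $w_j=w_u$, so $\sum_jw_j=2$. Let $\sigma_j=1$ for $e=b$ and $\sigma_j=-1$ for $e=a$.

A cutoff vector $\mathbf t$ chooses a prefix $P_j$ of each list. Let $\Pi$ be the polytope of vectors $p\in[0,1]^\Omega$ satisfying the known bits and group counts. Define

$$L_{\mathbf t}(p)=\sum_jw_j\sigma_j\sum_{i\in P_j}y_{ui}p_i,\qquad e_{\mathbf t}(p)=\sum_jw_j|p(P_j)-K|,\qquad \Phi_{\mathbf t}=L_{\mathbf t}-2e_{\mathbf t}.$$

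Maximizing $\Phi_{\mathbf t}$ over $\Pi$ is a linear program. In a state $z$, the selected set of list $j$ and the members of $P_j$ are nested. They differ in $|z(P_j)-K|$ identities, so

$$|F(z)-L_{\mathbf t}(z)|\le e_{\mathbf t}(z). \tag{5}$$

**Lemma 7.** *Every $\mathbf t$ satisfies $\max_\Pi\Phi_{\mathbf t}\le F^*+2\sqrt\nu$.*

*Proof.* We use dependent rounding (Srinivasan, 2001). For a vector $p$ with entries in $[0,1]$ and integer sum, there is a random binary vector with the same sum, mean $p$, and nonpositive pairwise covariances. Given $p\in\Pi$, apply this independently in each group to obtain a compatible state $Z$.

Put $d_j=|p(P_j)-K|$. Then

$$\operatorname{Var}Z(P_j)\le\sum_{i\in P_j}p_i(1-p_i)\le\min\{s,p(P_j)\}\le\nu+d_j.$$

Since $\nu\ge1$,

$$\mathbb E|Z(P_j)-K|\le d_j+\sqrt{\nu+d_j}\le2d_j+\sqrt\nu.$$

By Eq. (5) and linearity of $L_{\mathbf t}$, we get $F^*\ge\mathbb EF(Z)\ge\Phi_{\mathbf t}(p)-2\sqrt\nu$. ∎

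### B.2 A short list of cutoff vectors

**Lemma 8.** *Let $h$ be a power of two with $1\le h\le\nu$. In time $2^{3s/h}|I|^{O(1)}$, one can list cutoff vectors such that every compatible state $z$ has a listed $\mathbf t$ with $e_{\mathbf t}(z)\le138\sqrt{h\nu}$.*

*Proof.* Embed the unknown identities in a binary field of size between $s$ and $2s$. Draw a uniform polynomial of degree at most three. Sample an identity when its value lies in a fixed $1/h$ fraction of the field. The indicators $\xi_i$ are four-wise independent with mean $1/h$, and there are at most $(2s)^4$ polynomials.

Enumerate all resulting samples of size at most $3s/h$, and all membership guesses on each sample. Estimate a prefix count by its known members plus $h$ times its guessed members. Let $P_j$ be the shortest prefix with estimate at least $K$, or the whole list if there is none.

Fix $z$. Consider a random sample, without the size restriction, together with the correct guess. Put $X=z(P_j)$, and let $\hat n_k$ be the estimate for the prefix ending at the list's $k$-th member. For an integer $d\ge1$:

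- If $X\le K-d$, then $\hat n_{K-d}\ge K$.
- If $X\ge K+d$, then $\hat n_{K+d-1}\le K-1$.

Each case forces $|\hat n_k-k|\ge d$ at one fixed index $k\le K+d$. The difference $\hat n_k-k$ is $h\sum_i(\xi_i-1/h)$, summed over at most $\nu+d$ unknown members. With $\mu=(\nu+d)/h\ge1$, its fourth moment is at most $h^4(\mu+3\mu^2)\le4h^2(\nu+d)^2$. Therefore

$$\Pr[|X-K|\ge d]\le16h^2\left(\frac{\nu^2}{d^4}+\frac1{d^2}\right).$$

The right side is decreasing, so the inequality also holds for real $d>0$. Integrating from $d_0=\sqrt{h\nu}\ge h$ gives

$$\mathbb E|X-K|\le d_0+\tfrac{16}3d_0+16d_0\le23d_0.$$

Thus $\mathbb Ee_{\mathbf t}(z)\le46d_0$. The expected sample size is $s/h$. By Markov's inequality, some sample has both $e_{\mathbf t}(z)\le138d_0$ and size at most $3s/h$. ∎

### B.3 Proof of Theorem 2

Put $h_0=\min\{\nu,(\epsilon K/828)^2/\nu\}$. If $h_0<1$, enumerate all states. In this case $s=O(s\nu/(\epsilon K)^2)$, so Eq. (3) holds.

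Otherwise, let $h$ be the largest power of two at most $h_0$. Let $\widehat F$ be the largest linear-program value over the list from Lemma 8. Eq. (5) gives $\Phi_{\mathbf t}(z)\ge F(z)-3e_{\mathbf t}(z)$. Together with Lemmas 7 and 8, this yields

$$F^*-414\sqrt{h\nu}\le\widehat F\le F^*+2\sqrt\nu.$$

Hence $|\widehat F-F^*|\le\epsilon K/2$. The number $U_{ba}=\widehat F/K+\epsilon/2$ bounds the largest contrast from above and exceeds it by at most $\epsilon$. Return $\overline R(a)=\max\{0,\max_{b\ne a}U_{ba}\}$.

The exponent is $3s/h\le6s/h_0$. If $h_0=\nu$, then $\nu<K$, so $\nu=s$ and the exponent is constant. Otherwise it is $O(s\nu/(\epsilon K)^2)$. It is always at most $3s$. This proves Eq. (3).

If $s\le\Psi$, then $s$ is at most three times one of the terms in Eq. (1). Accordingly, one of $s$, $s^2/(\epsilon K)^2$ and $s/(\epsilon^2K)$ is at most $9\lambda$. The exponent in Eq. (3) is therefore $O(\lambda)$. The certifier reads any $N-s$ records and returns a model with $\overline R(a)\le\epsilon$ if one exists. It is sound, and on a settled instance the zero-regret model passes. ∎

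## C Positive-Tolerance Lower Bounds

### C.1 The source problem

The expander replacement of Papadimitriou & Yannakakis (1991) bounds variable occurrences in a 3-CNF. It has linear size and preserves satisfiability and a constant gap. Next form the usual graph with a triangle for each clause and edges between contradictory literals. Its independence number is the maximum number of simultaneously satisfiable clauses.

Gap-ETH therefore gives an integer $d$ and rational constants $\delta,\kappa_0\in(0,1)$ with the following property. No bounded-error $2^{\kappa_0m}$-time algorithm distinguishes

$$\alpha(G)=m/3\qquad\text{from}\qquad\alpha(G)\le(1-\delta)m/3$$

for graphs with $m$ vertices and maximum degree at most $d$. Fix

$$\eta=\frac{\delta}{12(d+2)(3d+2)},\qquad A=\Bigl\lceil\frac{64}\eta\Bigr\rceil,\qquad C_1=\Bigl\lceil\frac{128}{\eta^2}\Bigr\rceil,\qquad C_2=\frac{96(d+1)}\delta.$$

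### C.2 One random challenger

Let $r\le m$ be odd and let $\ell$ be a positive integer. Assume that $r=1$ or $\ell\ge C_1r$.

Color $G$ properly with $d+1$ colors. Cut each color class into bundles of $r$ vertices, allowing one incomplete bundle per class. The number $B$ of bundles satisfies

$$m\le Br\le(d+2)m.$$

Each bundle has $r$ coordinates, one per vertex, with any extra coordinates unused. The total count requires exactly $B\ell$ members in $U$.

A challenger hashes each $i\in U$ independently. With probability $1/2$, the identity is *idle*. Otherwise, it receives a uniform bundle and a uniform pattern $v_i\in\{\pm1\}^r$. For a vertex $j$, let $P_j$ contain the identities in its bundle with $v_{ij}=1$, and put $Y_j=z(P_j)$. Adjacent vertices lie in different bundles, so their sets are disjoint.

The correlation between one of $r$ uniform signs and their majority is

$$\mu=\binom{r-1}{(r-1)/2}2^{-(r-1)}\ge\frac1{2\sqrt r}.$$

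Put $\Delta=\ell\mu/2$, and define

$$\rho(p)=\min\{\Delta,(\ell/2-p)_+\},\qquad \pi(p)=\min\{2\Delta,(\ell-p)_+\},$$

$$H(z)=\sum_j\rho(Y_j)-\sum_{jk\in E(G)}\pi(Y_j+Y_k).$$

**Lemma 9.** *Every hash and every state satisfy $H(z)\le\Delta\,\alpha(G)$.*

*Proof.* Let $W=\{j:\rho(Y_j)>0\}$. For an edge $jk$ inside $W$, the sum $\rho(Y_j)+\rho(Y_k)$ is at most both $2\Delta$ and $\ell-Y_j-Y_k$. Hence the edge's penalty covers both rewards. Only vertices of $W$ with no neighbor in $W$ can retain a reward. They form an independent set, and each contributes at most $\Delta$. ∎

**Lemma 10.** *Suppose $\alpha(G)=m/3$, and fix $D\subseteq U$ with $|D|\ge AB\ell$. With probability at least $1-3e^{-\eta^2B\ell/128}$ over the hash, some state whose $B\ell$ non-anchor members all lie in $D$ has*

$$H(z)\ge(1-\delta/4)\Delta m/3.$$

*Proof.* We may assume $|D|=AB\ell$. Set $x_j=-1$ on a maximum independent set and $x_j=1$ on all other coordinates, including unused ones. The target counts $Y_j^*=\ell/2+x_j\Delta$ incur no edge penalty and give $H=\Delta m/3$.

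Call a non-idle identity *aligned* if its pattern has positive inner product with its bundle's part of $x$. Call a bundle *short* if it receives fewer than $\ell$ aligned identities from $D$.

*Supply.* We use the Chernoff bound $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ for binomial $X$. It shows that $D$ contains at least $B\ell$ idle identities, except with probability $e^{-B\ell}$.

Any fixed collection of $f=\lceil\eta B\rceil$ bundles receives a binomial number of aligned identities, with mean $A\ell f/4$. All of them are short with probability at most $e^{-A\ell f/32}\le e^{-2B\ell}$. A union bound over at most $2^B$ collections shows that fewer than $\eta B$ bundles are short, except with probability $e^{-B\ell}$.

Assume that both supply events hold. Choose the first $\ell$ aligned identities of each non-short bundle, and complete the count with idle identities of $D$.

*Accuracy.* Condition on every identity's idleness, bundle and alignment. The chosen patterns are then independent, and each is uniform on a half of the cube. In a non-short bundle, $\mathbb Ev_{ij}=\mu x_j$, so $\mathbb EY_j=Y_j^*$. We claim that

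$$\sum_{j\text{ in non-short bundles}}|Y_j-Y_j^*|\le\eta Br\Delta, \tag{6}$$

except with probability $e^{-\eta^2B\ell/128}$. If $r=1$, the left side is zero. So assume $\ell\ge C_1r$.

Fix a sign $\sigma_j$ for each vertex, and put $\sigma_j=0$ on unused coordinates. For a chosen identity $i$, let $X_i=\sum_j\sigma_jv_{ij}$, summing over its bundle. Let $X_i'$ be an independent copy. Two unconditioned patterns are both aligned with probability $1/4$, and $\cosh-1$ is nonnegative. Jensen's inequality and symmetry thus give, for all real $\theta$,

$$\mathbb Ee^{\theta(X_i-\mathbb EX_i)}\le\mathbb E\cosh\bigl(\theta(X_i-X_i')\bigr)\le1+4\bigl(\cosh^{2r}\theta-1\bigr)\le1+4(e^{\theta^2r}-1)\le e^{4\theta^2r}.$$

The sum $T=\sum_j\sigma_j(Y_j-Y_j^*)$ over non-short bundles equals $\frac12\sum_i(X_i-\mathbb EX_i)$, which has at most $B\ell$ terms. Hence $\mathbb Ee^{\theta T}\le e^{\theta^2rB\ell}$, and $\Pr[T>\tau]\le e^{-\tau^2/(4rB\ell)}$ for $\tau>0$.

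At $\tau=\eta Br\Delta\ge\eta B\ell\sqrt r/4$, this probability is at most $e^{-\eta^2B\ell/64}$. There are at most $2^{Br}\le e^{\eta^2B\ell/128}$ sign vectors. A union bound proves the claim.

*Value.* Changing one count by $t$ changes $H$ by at most $(d+1)|t|$. Changing it arbitrarily changes $H$ by at most $(2d+1)\Delta$. Short bundles contain at most $\eta Br$ vertices. With Eq. (6), the total loss from the target value is at most

$$(3d+2)\eta Br\Delta\le\delta\Delta m/12.\qquad\blacksquare$$

### C.3 Realization by rankings

Suppose $\ell\le K$. Add $K$ *ramp anchors* and $K$ *reference anchors*. Use $q=m+|E(G)|\le(d+1)m$ equally weighted queries, one per vertex and one per edge.

Both $f=\rho$ and $f=\pi$ are nonincreasing, are 1-Lipschitz, and vanish for $p\ge K$. Consider a query in which identities of $U$ have utility zero and ramp anchor $h$ has utility

$$f(K-h)-f(K-h+1)\in[0,1].$$

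Rank a set $P\subseteq U$, then the ramp anchors in order, then the rest. The selected utilities telescope to $f(z(P))$. Replacing each of these utilities $y$ by $1-y$ gives the total $K-f(z(P))$ instead.

For vertex $j$, use the first version with $f=\rho$ and $P=P_j$. For edge $jk$, use the second with $f=\pi$ and $P=P_j\cup P_k$. The utilities do not depend on the hash. Thus any number of challengers can share the same queries, each using its own sets. Challenger $b$, with objective $H_b$, has

$$Q_b(z)=\frac{H_b(z)+K|E(G)|}{qK}.$$

Model $a$ always ranks the reference anchors first. In every query, give them utility

$$\frac{(1-\delta/2)\Delta m/3+K|E(G)|}{qK}.$$

This lies in $[0,1]$ because $\Delta\le K$. We obtain

$$Q_b(z)-Q_a(z)=\frac{H_b(z)-(1-\delta/2)\Delta m/3}{qK}.$$

Put $\Gamma=\delta\Delta m/(12qK)>0$. If $\alpha(G)\le(1-\delta)m/3$, Lemma 9 shows that $a$ leads every challenger by at least $2\Gamma$ in every state. At a state supplied by Lemma 10, the corresponding challenger leads $a$ by at least $\Gamma$. Finally,

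$$\ell\ge C_2\epsilon K\sqrt r\quad\Longrightarrow\quad\Gamma\ge\frac{\delta\ell}{48(d+1)K\sqrt r}\ge2\epsilon. \tag{7}$$

In that case $\Gamma>\epsilon$, including when $\epsilon=0$.

### C.4 Proof of Theorem 3

**Parameters.** Set $\lambda=m$, $\epsilon_0=1/C_2$ and $\kappa=\kappa_0/2$. Let

$$r_0=\min\{m,\ K/C_1,\ (C_2\epsilon)^{-2}\},$$

omitting the last term if $\epsilon=0$. Let $r$ be the largest odd integer at most $\max\{1,r_0\}$, and put

$$\ell=\min\bigl\{K,\ \lceil\max\{C_1r,\ C_2\epsilon K\sqrt r\}\rceil\bigr\}.$$

We have $C_2\epsilon\sqrt r\le1$, so the premise of Eq. (7) holds. If $r>1$, then $C_1r\le K$, so $\ell\ge C_1r$. All requirements of Appendices C.2 and C.3 are met.

Since $B=\Theta(m/r)$ and $r\ge r_0/3$,

$$B\ell=O\Bigl(m+\frac{\epsilon Km}{\sqrt r}\Bigr)=O\bigl(m+\epsilon K\sqrt m+\epsilon\sqrt K\,m+\epsilon^2Km\bigr)=O(\Psi).$$

The last step uses $\epsilon\sqrt K\le1+\epsilon^2K$. Conversely, $B\ell\ge m$ and $B\ell\ge C_2\epsilon Km/\sqrt r$. Combining the latter with $r\le m$ and $C_2\epsilon\sqrt r\le1$ gives $B\ell=\Omega(\Psi)$.

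Choose $C\ge A$ so that $s=\lceil C\Psi\rceil\ge AB\ell$. Then $s=\Theta(B\ell)$. For large $m$, Lemma 10 fails on a fixed set of size $s$ with probability at most $e^{-\gamma s}$, for a constant $\gamma>0$.

**Covering every unread set.** Use

$$M=\Bigl\lfloor\frac{2}{\gamma s}\ln\binom Ns\Bigr\rfloor+1=O(\log N)$$

independent challengers. Suppose $\alpha(G)=m/3$. The probability that all challengers fail on some $s$-set is at most

$$\binom Ns e^{-\gamma sM}\le e^{-\gamma s/2}.$$

If $N\le(1+\zeta)s$, then $\ln\binom Ns\le\zeta s\ln(e(1+\zeta)/\zeta)$. For a sufficiently small constant $\zeta$, this is less than $\gamma s/2$, so $M=1$.

**Simulation.** Run the certifier and answer "absent" to every read. Declare $\alpha(G)\le(1-\delta)m/3$ exactly when it returns $a$ after at most $N-s$ reads. Stop the simulation if it requests more.

Let $D$ be any $s$ identities left unread. Since $B\ell\le s$, states with all non-anchor members in $D$ exist. Every such state produces the simulated run.

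If $\alpha(G)\le(1-\delta)m/3$, the instance is settled. Every challenger trails $a$ by more than $\epsilon$ in every state, so $a$ is the only valid answer. A certifier that saves $s$ records at every state must return it in time.

If $\alpha(G)=m/3$, then with probability $1-o(1)$ every $s$-set $D$ supports a state at which some challenger leads $a$ by more than $\epsilon$. A sound certifier cannot return $a$ in time.

The instance has size $(NKm)^{O(1)}=2^{o(m)}$. We have distinguished the two cases in time $2^{\kappa m+o(m)}$, contradicting Gap-ETH. ∎

### C.5 Proof of Proposition 4

Take $r=\ell=1$. Then $B=m$, $z(U)=m$, $\Delta=1/2$, and

$$2H(z)+2|E(G)|=\sum_j\mathbf 1\{z(P_j)\le0\}+2\sum_{jk\in E(G)}\mathbf 1\bigl\{z\bigl(U\setminus(P_j\cup P_k)\bigr)\le m-1\bigr\}.$$

Use $K$ irrelevant anchors and one relevant anchor. For an integer $0\le\theta\le K-1$, rank $K-1-\theta$ irrelevant anchors, then $P$, then the relevant anchor, then the rest. The resulting Recall is $\mathbf 1\{z(P)\le\theta\}$.

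Since $K\ge m$, a challenger can realize the displayed sum with $q=m+2|E(G)|\le(d+1)m$ queries. Model $a$ ranks the relevant anchor first in exactly $2|E(G)|+\lfloor(1-\delta/2)m/3\rfloor$ queries and last in the others. Hence

$$Q_b-Q_a=\frac{2H_b-\lfloor(1-\delta/2)m/3\rfloor}{q}.$$

For large $m$, Lemmas 9 and 10 give the two required leads, each at least $\delta/(12(d+1))>\epsilon_0$. Also $s=\lceil Cm\rceil\ge AB\ell$ and $s=\Theta(B\ell)$. The covering and simulation arguments of Appendix C.4 now apply, after decreasing $\gamma$ and $\zeta$ if necessary. ∎
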